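# The Number of Inexact Constraint Evaluations Needed in Convex Programming, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Lipschitz convex program with $m$ constraints on the unit ball of $E^n$ can be solved to accuracy $\varepsilon$ with $n\sqrt m+mn^{2/3}$ evaluations of single functions, up to logarithmic factors, where cutting plane methods use about $mn$. The evaluations may err adaptively, by a tolerance of order $\varepsilon$ and by a factor of two in the reported violation. For such evaluations we prove a matching lower bound for all randomized algorithms when $\varepsilon\le 1/n$ and $n$ is at least a constant times $\log(mn)$. Only evaluations are counted: the algorithm comes from the minimax theorem, and its arithmetic is not bounded.

---

In [10] Murphy analyzed an exponential penalty algorithm for the nonlinear program NLP, which we take on the unit ball $B$ of $E^n$:

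$$\underset{x\in B}{\text{minimize}}\ f(x) \tag{1}$$

$$\text{subject to}\quad g_i(x)\le 0\qquad\text{for } i=1,\ldots,m. \tag{2}$$

He ends by weighing the smoothness of his penalty against the cost of carrying nonbinding constraints through every iteration. Behind this lies a question that does not depend on the penalty function. Even a constraint that has been dropped must be checked again later. How often does each constraint have to be examined?

We answer this question when constraints are evaluated inexactly. An *evaluation* of a convex function $g$ at $x$, with tolerance $\eta$, returns an affine function $l$ such that

$$l\le g \ \text{ on } E^n,\qquad g(x)\le 2\max\{l(x),\eta\}. \tag{3}$$

An exact value and subgradient provide such an $l$. So does an *$\eta$-subgradient evaluation*, which returns $l\le g$ with $g(x)\le l(x)+\eta$. Errors of these kinds arise when $g(x)$ is the value of an inner maximization that is solved approximately. The model is close to weak separation [8] with the tolerance held fixed.

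Under the assumptions listed below, with $\eta=\varepsilon/8$, we show that

$$\tilde O\big(n\sqrt m+mn^{2/3}\big) \tag{4}$$

evaluations suffice for accuracy $\varepsilon$. Here $\tilde O$ hides a fixed power of $\log(2mn/\varepsilon)$, and $C,c$ will denote positive absolute constants. If $\varepsilon\le1/n$ and $n\ge C\log(mn)$, both terms are necessary up to logarithmic factors. The lower bound uses errors that depend on the earlier evaluations. We do not claim that (4) is optimal for exact evaluations.

The published bounds known to us for general convex constraints at high accuracy are of order $mn$, even with exact evaluations. Cutting plane methods use $O(mn\log(1/\varepsilon))$ evaluations [11], and Clarkson's sampling method makes about $n$ passes through the constraints [4]. Dong et al. [6] do better when each function depends on few variables. Lee and Sidford [9] need only about $\sqrt n$ iterations, but for explicitly given linear constraints. Carmon et al. [3] use an exponential penalty to obtain $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-8/3})$, which is suited to low accuracy. The bound (4) improves on $mn$ by a factor of about $\min\{\sqrt m,\,n^{1/3}\}$.

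Following Yao [14], and as Bubeck and Eldan [1] do for bandit problems, we first suppose that the program is drawn from a known distribution. The minimax theorem then removes this supposition. One phase of our algorithm is

**Step 1:** Compute the conditional mean of an unknown feasible point, given the answers so far.

**Step 2:** With probability $1/2$ select the constraint from which the most progress is expected, and otherwise select one uniformly at random. Evaluate it at random points near the mean, updating the mean, until the mean is certified for that constraint.

**Step 3:** After a fixed number of repetitions of Steps 1 and 2, average the means, leaving out those from times of rapid change.

The reason for the exponents is as follows. In a suitable norm the unknown point is at distance about $\sqrt n$, and the random points certify a slack of about $n^{-1/2}$. During $T$ passes the mean moves about $\sqrt{n/T}$ per pass. The net movement caused by a typical single constraint is about $\sqrt{n/m}$. Averaging divides both quantities by $T$, which brings them below the slack when $T$ is about $n^{2/3}+n/\sqrt m$. Lemmas 1 to 6 make this precise.

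We make the following assumptions:

1. The functions $f,g_1,\ldots,g_m$ are convex and 1-Lipschitz on $E^n$, and $|f(0)|\le1$.
2. NLP is feasible. Its optimal value is $f^*$.
3. The accuracy satisfies $0<\varepsilon\le1$, and $\eta=\varepsilon/8$.
4. The algorithm learns about NLP only through evaluations (3) of a single $g_i$, or of $f-\phi$ for a constant $\phi$ of its choice.
5. Any answer satisfying (3) may be returned, and the choice may depend on all earlier evaluations.

An *$\varepsilon$-solution* is a point $x\in B$ with $f(x)\le f^*+\varepsilon$ and $g_i(x)\le\varepsilon$ for all $i$.

We set the objective aside until Theorem 1. Let

$$r=\frac\eta5,\qquad L=\Big\lceil100\log\frac{mn}r\Big\rceil,\qquad \gamma=\frac1{300L},\qquad \beta=\frac{nL}\gamma,\qquad \rho=\frac1{1000\sqrt{\beta L}} . \tag{5}$$

Fix a feasible point $X$, and finite $r$-nets in $B$ and in $2B$. A *query* $(i,x)$, with $x\in 2B$, is an evaluation of $g_i$ at the net point $x'$ nearest to $x$. If $l(x')\le\eta$, the query is *accepted*, and then

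$$x\in D_i:=\{z: g_i(z)\le2\eta+r\}. \tag{6}$$

Otherwise it is *rejected*, and its answer is the net point $y\in B$ nearest to $\nabla l$. Since $\|\nabla l\|\le1$ and $l(X)\le0$,

$$\langle y,x-X\rangle\ge\eta-r-3r=r. \tag{7}$$

Until Theorem 1, the constraints, the point $X$ and a deterministic answering rule are drawn together from a known distribution with finite support. The algorithm keeps a growing record of outcomes. For a conditional law $\nu$ of $X$ given the record, let $\nu(\cdot)$ denote integration and put

$$M=\nu(X),\qquad N(y)=\nu\big(|\langle y,X-M\rangle|\big)+r\|y\|,\qquad Z=\{z:\langle y,z\rangle\le N(y)\text{ for all }y\}. \tag{8}$$

The set $Z$ is convex and symmetric, and $rB\subset Z\subset(1+r)B$.

Write $a_+$ and $a_-$ for the positive and negative parts of $a$. An update from $\nu$ to $\nu'$ is *large* if, for some $y\ne0$, the function $a(x)=\langle y,x-M\rangle$ satisfies

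$$|\nu'(a_+)-\nu(a_+)|\ge N(y)/32. \tag{9}$$

We have $\nu(a_+)=\nu(a_-)$, and $y$ can be replaced by $-y$. Hence the update is large whenever $|\nu'(a)|\ge N(y)/16$. In particular, it is large if the new mean lies outside $M+Z/16$.

A large update may remove very little probability, so the usual volume argument does not limit the number of such updates. The first lemma takes its place. The list used in its proof is formed as in online row sampling [5].

**Lemma 1.** Along any growing record, the expected number of large updates is at most $CnL^8$.

**Proof.** Identify an affine function with its coefficient vector in $E^{n+1}$. At a large update, choose $y$ as in (9), with the sign that makes the left side larger, and call that side $\Delta$. Then

$$\nu(|a|)+\nu'(|a|)+r\|a\|\le2N(y)+2\Delta\le66\Delta .$$

After rescaling $a$ we therefore have

$$\nu(|a|)+\nu'(|a|)+r\|a\|=1,\qquad |\nu'(a_+)-\nu(a_+)|\ge1/66. \tag{10}$$

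Keep a list of affine functions $a_j$, starting with $1,x_1,\ldots,x_n$, and let $G=\sum_ja_ja_j^{\mathsf T}$. Put $\zeta=1/(2000L)$ and $\kappa=\zeta^2/L$. At a large update, append $a$ to the list if $a^{\mathsf T}G^{-1}a>\kappa$. After $s$ additions,

$$(1+\kappa)^s\le\det G\le\Big(1+\frac{s}{(n+1)r^2}\Big)^{n+1}.$$

Thus the list never has more than $CnL^4$ members. At every other large update,

$$a=\sum_jc_ja_j,\qquad c_j=a_j^{\mathsf T}G^{-1}a,\qquad \sum_jc_j^2\le\kappa. \tag{11}$$

It remains to count these updates.

Let $h$ range over the powers of two in $[2^{-8},2/r]$. There are at most $L$ of them. With $\varphi_h(u)=\min\{(u-h)_+,h\}$ we have

$$u_+=\min\{u_+,2^{-8}\}+\sum_h\varphi_h(u)\qquad\text{for }u\le2/r.$$

By (10), each of the remaining updates has a scale $h$ at which

$$|\nu'(\varphi_h(a))-\nu(\varphi_h(a))|\ge1/(100L). \tag{12}$$

Fix $h$. Let $\omega_j$ be uniform on $[0,1)$, independent of each other and of everything else, and set

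$$w_j=h\lfloor a_j(X)/h+\omega_j\rfloor,\qquad \hat a=\sum_jc_jw_j .$$

Given $X$, the $w_j$ are independent, have means $a_j(X)$, and lie in intervals of length $h$. By (11) and Hoeffding's inequality, $|\hat a-a(X)|\le\zeta h$ except with probability $2e^{-2L}$. When this inequality holds,

$$|\varphi_h(\hat a)-\varphi_h(a(X))|\le2\zeta|a(X)|,$$

because both terms vanish if $a(X)\le h/2$. Replacing $a$ by $\hat a$ therefore changes each expectation in (12) by at most $3\zeta$.

Let $p$ and $p'$ be the laws of the vector $w=(w_j)$ under $\nu$ and $\nu'$. The means of $\varphi_h(\hat a)$ under these laws differ by at least $1/(200L)$. Its two second moments sum to at most $2h$. The Cauchy–Schwarz inequality gives

$$\frac1{(200L)^2}\le4h\sum_w\big(\sqrt{p'(w)}-\sqrt{p(w)}\big)^2\le4h\,\mathrm{KL}(p'\|p). \tag{13}$$

At any update, the conditional expectation of $\mathrm{KL}(p'\|p)$ is the expected decrease in the entropy of the existing coordinates of $w$. When a coordinate is appended, the integer $w_j/h$ has mean absolute value at most $1/h$, by (10). The same is true of the initial coordinates. Comparison with the law proportional to $(1+h)^{-|z|}$ on the integers bounds the entropy of such a coordinate by

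$$\frac{2+\log(1+h)}h\le \frac Lh .$$

The expected sum of all the divergences is therefore at most $CnL^5/h$. By (13), the expected number of updates with scale $h$ is at most $CnL^7$. Summing over $h$ proves the lemma. ∎

We next construct the random points. For a subset $A$ of the support of $\nu$, let $c_A$ be the conditional mean on $A$, and let

$$\Sigma(\nu,A)=\nu\big(1_A\,(X-c_A)(X-c_A)^{\mathsf T}\big)+r^2I. \tag{14}$$

Write $\|z\|_H^2=z^{\mathsf T}Hz$. Call $A$ *regular* if $\|x-c_A\|^2_{\Sigma^{-1}}\le\beta$ for every $x\in A$. The empty set is regular, with $\Sigma=r^2I$.

**Lemma 2.** If $A$ is regular and $\xi$ is a standard normal vector, then $\rho\Sigma^{1/2}\xi\in Z/16$ with probability at least $0.95$.

**Proof.** Let $\tau(x)=1_A(x)\langle x-c_A,\Sigma^{-1/2}\xi\rangle$. Then $\nu(\tau)=0$, and (14) gives

$$\Sigma^{1/2}\xi=\nu\big(\tau(X)(X-M)\big)+r^2\Sigma^{-1/2}\xi .$$

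Hence, for all $y$,

$$\langle y,\Sigma^{1/2}\xi\rangle\le\sqrt{\beta L}\;\nu\big(|\langle y,X-M\rangle|\big)+\|y\|\Big[2\nu\big(|\tau|1_{|\tau|>\sqrt{\beta L}}\big)+r\|\xi\|\Big].$$

Each $\tau(x)$ is normal with mean zero and variance at most $\beta$. The bracket therefore has expectation at most $2\sqrt\beta e^{-L/2}+r\sqrt n\le3r\sqrt\beta$. With probability at least $0.95$ it is at most $60r\sqrt\beta$. The right side is then at most $60\sqrt{\beta L}\,N(y)$ for every $y$, and the result follows from (5). ∎

A *test* of constraint $i$ uses a regular set $A$ and a center $x\in M+Z/16$. Draw $k$ independent copies $e$ of $\rho\Sigma^{1/2}\xi$, each conditioned to lie in $Z/16$, and query the points $x+e$ in turn. The number $k$ is fixed later. The outcome is "accept" if every query is accepted, and otherwise it is the first vector $y$ returned. Only this outcome is entered in the record.

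Call a test *false* if it accepts although

$$x+\rho\Sigma^{1/2}B\not\subset D_i. \tag{15}$$

If (15) holds, a separating hyperplane shows that $x+\rho\Sigma^{1/2}\xi\notin D_i$ with probability at least $\Pr(\xi_1\ge1)>0.15$. By Lemma 2, this probability is still at least $0.1$ after conditioning. So a test is false with probability at most $0.9^k$, given the program and everything before the test.

An acceptance also moves the mean. We need the certified point to be the mean *after* the acceptance.

**Lemma 3.** The center $x$ can be chosen so that every outcome of positive probability either gives a large update or is an acceptance after which the mean equals $x$.

**Proof.** Let $v(x)=\mathbf E[(X-x)1_{\text{accept}}]$, conditional on the current record. The perturbations $e$ have a density, so $v$ is continuous. Let $\Pi$ be the Euclidean projection onto $M+Z/16$. By Brouwer's theorem there is an $x$ with $x=\Pi(x+v(x))$. That is,

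$$\langle v(x),z-x\rangle\le0\qquad\text{for all }z\in M+Z/16. \tag{16}$$

Suppose that acceptance has positive probability and leads to the mean $M'$. Then $v(x)$ is a positive multiple of $M'-x$. If $M'\in M+Z/16$, then (16) gives $M'=x$. Otherwise the update is large.

Suppose that the outcome is a vector $y$. The rejected point lies in $M+Z/8$. By (7), the function $a(z)=\langle y,z-M\rangle$ is at most $N(y)/8-r$ on the support of the new law $\nu'$.

If $N(y)\le4r$, then $\nu'(a)\le-N(y)/8$. If $N(y)>4r$, then $\nu(a_+)\ge3N(y)/8$ while $\nu'(a_+)\le N(y)/8$. In both cases the update is large. ∎

A *visit* to constraint $i$ repeats such tests, each with the current conditional law, until one accepts and leaves the mean at its center. The first test uses a prescribed regular set, and the later ones use the empty set. By Lemmas 1 and 3, a visit ends with probability one. Conditional means form a bounded martingale, so the expectation of the final mean is the mean at the start of the visit.

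A phase consists of steps $t=1,\ldots,Q$, with one visit in each. Let $\mathcal F_t$ be the record before step $t$, and let $\nu_t$, $M_t$ and $\mathbf E_t$ be the corresponding law, mean and conditional expectation.

The regular sets are obtained by outlier removal in the manner of Dunagan and Vempala [7]. Let $A_0$ be the support of $X$. To form $A_t$ from $A_{t-1}$, first delete the points of $\nu_t$-mass zero. Then delete points that violate regularity, one at a time, recomputing (14) after each deletion. Put $\Sigma_t=\Sigma(\nu_t,A_t)$.

**Lemma 4.** $\Pr(X\notin A_Q)\le\gamma$.

**Proof.** Replacing $c_A$ in (14) by any other point increases $\Sigma$ in the semidefinite order. Deleting a violating point $x$ of mass $\mu$ therefore leaves a matrix no larger than $\Sigma-\mu(x-c_A)(x-c_A)^{\mathsf T}$. This lowers $\log\det\Sigma$ by at least $\mu\beta$.

For the same reason, $\mathbf E_t\Sigma(\nu_{t+1},A_t)\preceq\Sigma_t$. By concavity, a visit does not increase $\log\det\Sigma$ in expectation. Since $r^2I\preceq\Sigma\preceq2I$, the expected total mass deleted is at most $n\log(2/r^2)/\beta\le\gamma$. This expected mass equals $\Pr(X\notin A_Q)$. ∎

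Only one constraint is visited at each step, but the analysis will use the visit that could have been made to every constraint. The next lemma passes from the visits that are made to those that are not.

We use an inequality of Pinelis [12, Theorem 3.4]. Let $S$ be a sum of martingale differences in a Hilbert space, each of norm at most $a$, whose conditional second moments sum to at most $w$. Then

$$\Pr(\|S\|\ge u)\le2\exp\Big(-\frac{u^2}{2w+2au/3}\Big).$$

In particular,

$$\|S\|\le2\sqrt{Lw}+2La\qquad\text{except with probability }2e^{-L}. \tag{17}$$

**Lemma 5.** Let $\mathcal G_t\supset\mathcal F_t$ be a second filtration. Let $d_t$ be $\mathcal G_t$-measurable vectors in a Hilbert space with $\|d_t\|\le\Lambda$ and $\mathbf E_t\|d_t\|^2\le v$. Let $\chi_t\in\{0,1\}$ be independent of $\mathcal G_t$ with mean $1/(2m)$. Suppose that $\chi_t$ and $\chi_td_t$ are $\mathcal F_{t+1}$-measurable. Then, except with probability $6e^{-L}$,

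$$\sum_{t=1}^Q\|d_t\|^2\le4Qv+8mL\Lambda^2 \tag{18}$$

and

$$\Big\|\sum_{t=1}^Q(d_t-\mathbf E_td_t)\Big\|\le CL\big(\sqrt{mQv}+m\Lambda\big). \tag{19}$$

**Proof.** Put $z_t=\|d_t\|^2/\Lambda^2$. On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Conditioning successively on the $\mathcal F_t$, and then on the $\mathcal G_t$, gives

$$\mathbf E\exp\sum_t\chi_tz_t\le\exp\frac{Qv}{m\Lambda^2},\qquad \mathbf E\exp\sum_t\Big(\frac{z_t}{4m}-\chi_tz_t\Big)\le1 .$$

Markov's inequality, applied to each, gives (18) except with probability $2e^{-L}$. Now write

$$d_t-\mathbf E_td_t=(2m\chi_td_t-\mathbf E_td_t)+(1-2m\chi_t)d_t .$$

The first terms are martingale differences for $\mathcal F_t$, with norm at most $4m\Lambda$ and conditional second moment at most $2mv$. The second terms are martingale differences for $\mathcal G_t$, with norm at most $2m\Lambda$ and conditional second moment at most $2m\|d_t\|^2$. Stop the second sum before the bound in (18) is exceeded, and apply (17) to both sums. ∎

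We can now specify a phase completely. Its input is a positive definite matrix $H$ such that the support of $X$ has diameter at most $2\sqrt\beta$ in the norm $\|\cdot\|_H$.

Let $V$ be the bound of Lemma 1 plus $4\beta$, and let $W=V/\gamma$. For a sufficiently large absolute constant $C_1$, put

$$T=\Big\lceil C_1\Big(\frac W{\rho^2}\Big)^{1/3}+C_1\Big(\frac W{m\rho^2}\Big)^{1/2}+\frac Wm+\frac1\gamma\Big\rceil,\qquad b=2mL,\qquad Q=bT, \tag{20}$$

$$\theta=\frac WQ,\qquad\Lambda^2=\frac WT+\frac Wm,\qquad k=\Big\lceil10\log\frac{3mQ}\gamma\Big\rceil . \tag{21}$$

Both $W$ and $\rho^{-2}$ are $\tilde O(n)$. Hence $Q=\tilde O(n\sqrt m+mn^{2/3})$ and $k=\tilde O(1)$. Also $V\le Q$.

At step $t$, consider for each $i$ the visit that would be made to constraint $i$. It starts from the present state of the answering rule, uses the set $A_t$, and has its own independent random numbers. Let $P_{it}$ be its final mean and $1+U_{it}$ its number of tests. Define

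$$\pi_t=\max_i\ \mathbf E_t\big[U_{it}+\|P_{it}-M_t\|_H^2\big]. \tag{22}$$

These expectations are determined by the known distribution and the record, so they cost no evaluations. With probability $1/2$ the algorithm carries out a visit attaining the maximum. Otherwise it carries out the visit of a uniformly random $i$.

Step $t$ is *good* if $\pi_t\le\theta$, every constraint has been visited earlier in the phase, and the final mean $R_{it}$ of the latest visit to each $i$ satisfies $\|R_{it}-M_t\|_H\le\Lambda$. The phase returns the average $\bar x$ of the $M_t$ over the good steps, or $0$ if there are none, together with

$$H'=\frac1Q\sum_{t=1}^Q\Sigma_t^{-1}. \tag{23}$$

Since $A_Q\subset A_t$ for every $t$, the set $A_Q$ has diameter at most $2\sqrt\beta$ in the norm $\|\cdot\|_{H'}$.

**Lemma 6.** A phase makes at most $2kQ$ queries in expectation. With probability at least $1-27\gamma$, we have $X\in A_Q$, and for every $i$ there is a vector $\bar d_i$ such that

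$$\|\bar d_i\|_H\le\frac\rho{48},\qquad \bar x+\bar d_i+z\in D_i\quad\text{whenever }\|z\|_{H'}\le\frac\rho{24}. \tag{24}$$

**Proof.** Every test of a visit except the last gives a large update. Martingale increments are orthogonal, so $\mathbf E\sum_t\|M_{t+1}-M_t\|_H^2\le4\beta$. Hence the quantities in brackets in (22), summed over the visits carried out, have expectation at most $V$. This gives the bound on queries, and also

$$\mathbf E\sum_t\pi_t\le2V. \tag{25}$$

The $mQ$ possible visits together contain at most $m(Q+2V)\le3mQ$ tests in expectation. By the choice of $k$, none of them is false, except with probability $\gamma$. In that case

$$P_{it}\in D_i\ \text{ for all }i,t,\qquad P_{it}+\rho\Sigma_t^{1/2}B\subset D_i\ \text{ if }U_{it}=0. \tag{26}$$

We next count the steps that are not good. By (25), the expected number with $\pi_t>\theta$ is at most $2\gamma Q$. Divide the phase into $T$ blocks of $b$ steps. The first block has at most $\gamma Q$ steps. A given block misses some constraint with probability at most $me^{-L}\le\gamma$.

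Suppose that one block visits every constraint, and that throughout this block and the next the mean stays within $\Lambda/2$ of its value at the start. Then the conditions on the $R_{it}$ hold throughout the second block. By Doob's maximal inequality, the expected number of pairs of consecutive blocks in which the mean moves farther is at most $8V/\Lambda^2\le8\gamma T$.

Altogether the expected number of steps that are not good is at most $12\gamma Q$. So at least $Q/2$ steps are good, except with probability $24\gamma$.

At a good step define

$$d_{it}=\begin{cases}P_{it}-M_t&\text{if }\|P_{it}-M_t\|_H\le\Lambda,\\ R_{it}-M_t&\text{otherwise,}\end{cases}$$

and at other steps let $d_{it}=0$. Goodness is determined by $\mathcal F_t$, and $\mathbf E_tP_{it}=M_t$. Since $\|d_{it}\|_H\le\min\{\Lambda,\|P_{it}-M_t\|_H\}$, it follows from (22) that

$$\mathbf E_t\|d_{it}\|_H^2\le\theta,\qquad\|\mathbf E_td_{it}\|_H\le2\theta/\Lambda. \tag{27}$$

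Let $\mathcal G_t$ contain the program, $X$, the answering rule, all earlier random numbers, and the random numbers of the $m$ possible visits at step $t$. It does not contain the selection made at step $t$. Let $\chi_t$ indicate that the uniform selection was used at step $t$ and gave $i$.

Lemma 5 applies to the $d_{it}$. Using (27) and $Q\theta=W\le m\Lambda^2$, we obtain

$$\Big\|\sum_td_{it}\Big\|_H\le CLm\Lambda .$$

Let $\bar d_i$ be the average of the $d_{it}$ over the good steps. By (20) and (21),

$$\|\bar d_i\|_H\le C\Lambda/T\le2C\rho/C_1\le\rho/48 .$$

Call a good step *exceptional for $i$* if $U_{it}\ge1$ or $\|P_{it}-M_t\|_H>\Lambda$. This has conditional probability at most $\theta+\theta/\Lambda^2\le\theta+1/b$. Apply (18) to the indicators of these events, with bound $1$ in place of $\Lambda$. The number of exceptional steps is at most

$$4Q(\theta+1/b+1/T)\le Q/4 .$$

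The $2m$ applications of Lemma 5 fail with total probability at most $12me^{-L}\le\gamma$.

Now let $\|z\|_{H'}\le1$. By (23), at most $Q/9$ steps have $\|z\|_{\Sigma_t^{-1}}>3$. Thus at least $Q/8$ good steps are not exceptional for $i$ and have $\|z\|_{\Sigma_t^{-1}}\le3$.

By (26), $M_t+d_{it}+\rho z/3\in D_i$ at those steps, and $M_t+d_{it}\in D_i$ at every good step. Averaging and using convexity gives $\bar x+\bar d_i+\rho z/24\in D_i$. Including Lemma 4, the total probability of failure is at most $27\gamma$. ∎

The slack in (24) is measured in the norm that will be used by the next phase. It can therefore absorb that phase's error, which gives the upper bound.

**Theorem 1.** Under assumptions 1,...,5, there is a randomized algorithm that finds an $\varepsilon$-solution of NLP with probability at least $2/3$, using $\tilde O(n\sqrt m+mn^{2/3})$ evaluations. No bound is asserted on its other computation.

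**Proof.** First take a known distribution, and run $L$ phases starting with $H_1=I$. After phase $j$, let $H_{j+1}$ be its matrix (23), and condition the distribution on the record and on the event $X\in A_Q$. Stop if this event, or a later outcome, has probability zero under the distribution in use. Stop also if more than $20kQL$ queries are needed.

Apply Lemma 6 to each phase, conditional on $X$ having survived the earlier ones, and apply Markov's inequality to the number of queries. With probability at least $1-27\gamma L-0.1>0.8$, all the phases are completed and satisfy (24).

Write $\bar x_j$ and $\bar d_{ij}$ for the vectors of phase $j$, and put $\bar d_{i,L+1}=0$. By (24),

$$\bar x_j+\bar d_{ij}-2\bar d_{i,j+1}\in D_i\qquad\text{for }j=1,\ldots,L. \tag{28}$$

Average (28) with weights proportional to $2^j$. All the errors cancel except $\bar d_{i1}$. The same weighted average of the $\bar x_j$ is therefore within $2^{-L}\le r$ of every $D_i$. The nearest net point $x\in B$ satisfies

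$$g_i(x)\le2\eta+3r\le3\eta\qquad\text{for all }i. \tag{29}$$

Now consider a game between two players. The first chooses a decision tree with at most $20kQL$ queries at net points, whose output is a net point. The second chooses a feasible system of constraints and a deterministic answering rule. The first player wins if (29) holds.

There are finitely many trees, and hence finitely many distinct payoff vectors for the second player. For fixed values of its random numbers, the algorithm above is such a tree. So against every mixed strategy of the second player, some tree wins with probability at least $0.8$. By the minimax theorem, one distribution on trees wins with probability at least $0.8$ against every feasible system and every rule. Randomized rules are mixtures of deterministic ones and are also covered.

Finally, bisect on $\phi\in[-2,2]$, adding the constraint $f-\phi\le0$ and beginning with a run at $\phi=2$. At each level, run the algorithm $L$ times. Evaluate all $m+1$ functions at each output $x$, and retain $x$ if every answer has $l(x)\le3\eta$.

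By (3), a retained point has $f(x)\le\phi+6\eta$ and $g_i(x)\le6\eta$ for all $i$. If $\phi\ge f^*$, some point is retained except with probability $5^{-L}$. Lower the upper end of the interval when a point is retained, and otherwise raise the lower end. After at most $L$ levels the interval has length at most $\eta$. Except with probability $L5^{-L}$, the last retained point is then a $7\eta$-solution. ∎

We turn to the lower bound. The construction hides the links of a chain in random constraints, as in Carmon et al. [3]. It uses a wall function to keep distant evaluations from revealing later links, an idea of Bubeck et al. [2]. Here the permitted errors allow a much tighter wall. The term in $\sqrt m$ comes from adding together the links that share a constraint; compare the bounds for sums in [13].

The letters $T$ and $h$ have new meanings from here on. Let

$$\delta^2=\frac{20\log(mn)}n,\qquad\eta_0=6\delta^2,\qquad\varepsilon_0=8\eta_0,\qquad T=\Big\lfloor\frac15\max\Big\{\varepsilon_0^{-2/3},\frac1{\varepsilon_0\sqrt m}\Big\}\Big\rfloor. \tag{30}$$

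Assume that $n\ge4$ and $\varepsilon_0\le1/40$. Then $2\le T\le n/2$, and

$$4\varepsilon_0T\sqrt{\min\{m,T\}}<1. \tag{31}$$

Let $u_1,\ldots,u_T$ be a uniformly random orthonormal system. Independently, choose indices $i_1,\ldots,i_T$ in consecutive groups of length $\lceil m/2\rceil$, the last possibly shorter. Each group is an independent ordered sample without replacement from $\{1,\ldots,m\}$. Let $h$ be the number of groups. Each index occurs at most $h$ times, and $h\le1+2T/m$.

For $0\le s\le T$ and $2\le j\le T$ put

$$p_s=T^{-1/2}(u_1+\cdots+u_s),\qquad K_s=\operatorname{conv}\{p_0,\ldots,p_s\},$$

$$\lambda_1(x)=T^{-1/2}-\langle u_1,x\rangle,\qquad\lambda_j(x)=\langle u_{j-1}-u_j,x\rangle .$$

Take $f=0$ and

$$\ell_{is}=\frac1{\sqrt{2h}}\sum_{j\le s,\ i_j=i}\lambda_j,\qquad g_i(x)=\max\Big\{2\delta\operatorname{dist}(x,K_T),\ \max_{0\le s\le T}\ell_{is}(x)\Big\}. \tag{32}$$

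The gradient of a sum of at most $h$ of the $\lambda_j$ has at most $2h$ nonzero coordinates in the system $u_j$, each equal to $\pm1$. Hence the $g_i$ are convex and 1-Lipschitz. They all vanish at $p_T\in B$.

The answering rule keeps a *stage* $t$, initially zero. An evaluation of constraint $i_{t+1}$ raises the stage by one after it is answered.

At a stage $t<T$, let $x^\perp$ be the component of $x$ orthogonal to $u_1,\ldots,u_t$. Call the pair $(i,x)$ *typical* if each of the numbers

$$\ell_{is}(x)-\ell_{i,t+1}(x),\qquad\langle p_s-p_t,x\rangle\qquad(t<s\le T),\qquad\text{and}\qquad\langle u_T,x\rangle \tag{33}$$

has absolute value at most $\delta\|x^\perp\|$. Define

$$g_i^t(x)=\max\Big\{2\delta\operatorname{dist}(x,K_t),\ \max_{0\le s\le t+1}\ell_{is}(x)\Big\}.$$

The *proposed answer* at $(i,x)$ is the first $\ell_{is}$ that attains this maximum, if there is one. Otherwise let $q$ be the projection of $x$ onto $K_t$, let $y=(x-q)/\|x-q\|$, and propose

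$$l(z)=2\delta\big(\langle y,z-q\rangle-\delta\big). \tag{34}$$

If $i\ne i_{t+1}$, the proposed answer depends only on $(i,x)$, on $u_1,\ldots,u_t$ and on $i_1,\ldots,i_t$.

**Lemma 7.** At a typical pair, the proposed answer satisfies (3) with tolerance $\eta_0$. If $h=1$, it is an $\eta_0$-subgradient evaluation.

**Proof.** In the case (34), $\langle y,p_s-q\rangle\le0$ for $s\le t$. Since $\|x^\perp\|\le\|x-q\|$, typicality gives

$$\langle y,p_s-q\rangle\le\langle y,p_s-p_t\rangle\le\delta\qquad\text{for } s>t.$$

Hence the function (34) is at most $2\delta\operatorname{dist}(\cdot,K_T)$. In either case, then, the proposed answer satisfies $l\le g_i$ and $l(x)\ge g_i^t(x)-2\delta^2$.

By typicality and $K_t\subset K_T$,

$$g_i(x)\le g_i^t(x)+\delta\|x^\perp\|\le\tfrac32g_i^t(x)\le\tfrac32l(x)+\tfrac12\eta_0 ,$$

which implies (3).

If $h=1$, then for $s>t+1$ either $\ell_{is}=\ell_{i,t+1}$, or else $\ell_{i,t+1}=0$ and $\ell_{is}(x)\le\delta\|x^\perp\|$. Thus $g_i(x)\le g_i^t(x)\le l(x)+\eta_0$. ∎

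**Lemma 8.** If $(1,x)$ is typical at a stage $t<T$, then $\max_ig_i(x)>\varepsilon_0$.

**Proof.** Suppose not. The separation argument of Lemma 7 gives $\operatorname{dist}(x,K_T)\ge\|x^\perp\|-\delta$. Hence

$$\langle u_T,x\rangle\le\delta\|x^\perp\|\le\varepsilon_0/2+\delta^2\le\varepsilon_0 .$$

At most $\min\{m,T\}$ of the functions $\ell_{iT}$ are nonzero, and

$$\sqrt{2h}\sum_i\ell_{iT}(x)=\sum_j\lambda_j(x)=T^{-1/2}-\langle u_T,x\rangle .$$

Consequently

$$T^{-1/2}\le\big(1+\sqrt{2h}\min\{m,T\}\big)\varepsilon_0\le4\varepsilon_0\sqrt{T\min\{m,T\}},$$

contrary to (31). ∎

**Theorem 2.** Let $n\ge\max\{4,C\log(mn)\}$ and $\varepsilon\le1/n$. Suppose that a randomized algorithm finds an $\varepsilon$-solution with probability at least $2/3$ whenever assumptions 1,...,5 hold. Then in the worst case it makes at least

$$c\left(\frac{n\sqrt m}{\log(mn)}+\frac{mn^{2/3}}{\log^{2/3}(mn)}\right) \tag{35}$$

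evaluations. If $m\ge n^{2/3}$, this remains true when every answer is required to be an $\eta$-subgradient evaluation.

**Proof.** Multiplying the functions and the answers by $\varepsilon/\varepsilon_0\le1$ reduces the claim to accuracy $\varepsilon_0$ and tolerance $\eta_0$. Use the program (32). The rule gives the proposed answer at typical pairs before stage $T$, and an exact answer in all other cases. It is admissible by Lemma 7. If $m\ge n^{2/3}$, then $T\le m/5$ and $h=1$, so all its answers are $\eta_0$-subgradient evaluations.

Suppose that the algorithm makes at most $mT/40$ evaluations, and fix its random numbers. Consider the run in which it always receives the proposed answer, stopped if stage $T$ is reached. This agrees with the actual run until a pair fails to be typical.

Condition on the indices. In this run, a point chosen at stage $t$ depends only on $u_1,\ldots,u_t$. The remaining vectors are uniformly distributed in a subspace of dimension at least $n/2$. Each number in (33) is the inner product of $x^\perp$ with a fixed combination of those vectors of norm at most one.

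By the standard bound on spherical caps, each such number exceeds $\delta\|x^\perp\|$ in absolute value with probability at most $2e^{-n\delta^2/4}=2(mn)^{-5}$. There are at most $mn$ points, counting the output, and at most $2n$ numbers for each. So, except with probability $0.1$, every pair before stage $T$ is typical, including $(1,x)$ for the output $x$.

Now condition on the vectors instead. At the start of stage $t$, the index $i_{t+1}$ is uniform on more than $m/2$ values. The answers during the stage reveal only whether that index has been evaluated. The stage therefore ends within $m/20$ evaluations with probability at most $0.1$.

To reach stage $T$ within $mT/40$ evaluations, at least half the stages must end this quickly. By Markov's inequality this has probability at most $0.2$.

By Lemma 8, the output is an $\varepsilon_0$-solution with probability at most $0.3$, averaged over the program and the algorithm's random numbers. The same bound then holds for some fixed program and rule. Thus more than $mT/40$ evaluations are needed, and (30) gives (35). ∎

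## Conclusions

For evaluations of the form (3) with $\eta=\varepsilon/8$, and in the range of Theorem 2, the two theorems determine the cost of the constraints up to logarithmic factors. In the worst case, the average constraint has to be examined about

$$\frac n{\sqrt m}+n^{2/3}$$

times, and this many examinations are enough. The number falls as constraints are added until $m$ reaches $n^{2/3}$, and then stays level. From that point on the same answer holds for $\eta$-subgradient evaluations.

Part of the burden that Murphy attributed to the exponential penalty therefore belongs to the problem itself. When $m\ge n^{2/3}$, at least four fifths of the constraints in (32) are redundant. Yet no rule for dropping constraints avoids (35), because the redundant ones cannot be told apart from those that will be needed later.

The optimal count is reached by a mixed strategy. Half the visits go to the constraint from which the most is expected. The other half give every constraint a probability of at least $1/(2m)$ of being examined, much as the lower bound on Murphy's multipliers keeps any constraint from being forgotten.

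Two matters are not settled here. The algorithm is shown to exist, but we have not shown that (4) can be reached with polynomially many arithmetic operations. Also, Theorem 1 covers exact evaluations, while Theorem 2 depends on errors that adapt to the earlier evaluations. Fewer evaluations may suffice when the answers are exact.

---

1. Bubeck, S. and R. Eldan, "Multi-scale Exploration of Convex Functions and Bandit Convex Optimization," Conference on Learning Theory, 2016.

2. Bubeck, S., Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, "Complexity of Highly Parallel Non-Smooth Convex Optimization," Advances in Neural Information Processing Systems, 2019, arXiv:1906.10655.

3. Carmon, Y., A. Jambulapati, Y. Jin and A. Sidford, "Thinking Inside the Ball: Near-Optimal Minimization of the Maximal Loss," Conference on Learning Theory, 2021, arXiv:2105.01778.

4. Clarkson, K. L., "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small," J. ACM, Vol. 42, No. 2, 1995.

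5. Cohen, M. B., C. Musco and J. Pachocki, "Online Row Sampling," APPROX/RANDOM, 2016.

6. Dong, S., H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, "Decomposable Non-Smooth Convex Optimization with Nearly-Linear Gradient Oracle Complexity," Advances in Neural Information Processing Systems, 2022, arXiv:2208.03811.

7. Dunagan, J. and S. Vempala, "Optimal Outlier Removal in High-Dimensional Spaces," J. Computer and System Sciences, Vol. 68, No. 2, 2004.

8. Grötschel, M., L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

9. Lee, Y. T. and A. Sidford, "Path Finding Methods for Linear Programming," IEEE Symposium on Foundations of Computer Science, 2014.

10. Murphy, F. H., "Improved Convergence Rate Results for a Class of Exponential Penalty Functions," Discussion Paper 115, Center for Mathematical Studies in Economics and Management Science, Northwestern University, November 1974.

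11. Nemirovsky, A. S. and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

12. Pinelis, I., "Optimum Bounds for the Distributions of Martingales in Banach Spaces," Annals of Probability, Vol. 22, No. 4, 1994.

13. Woodworth, B. and N. Srebro, "Tight Complexity Bounds for Optimizing Composite Objectives," Advances in Neural Information Processing Systems, 2016, arXiv:1605.08003.

14. Yao, A. C., "Probabilistic Computations: Toward a Unified Measure of Complexity," IEEE Symposium on Foundations of Computer Science, 1977.
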